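# On Testing Universal Dynamic Environments

Claude

*Autonomous unpublished manuscript*

**Abstract**

Goldreich and Ron introduced the problem of testing whether a $d$-dimensional environment of side $n$, observed for $t$ steps, evolves according to a fixed local rule. We ask whether a rule can be both universal and easy to test. The existence of hard rules does not settle this question, because hardness need not survive emulation: We exhibit a rule that requires $\Omega(n)$ queries, but becomes testable with $\mathrm{poly}(1/\epsilon)$ queries once states are added to it.

Nevertheless, we show that *every* intrinsically universal rule is hard to test, even when the state is fully visible. In one dimension, the naive testers are optimal for all such rules. In any dimension, for $t=n$, testing requires $\Omega(n)$ queries and tolerant testing requires $\Theta(n^d)$ queries. In particular, estimating the distance of an $n\times n\times n$ movie from Conway's Game of Life, to within a small constant, takes $\Theta(n^2)$ queries.

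The proofs rely on simple rules into whose evolution one can covertly inject more randomness than any deterministic local rule can account for.

**Keywords:** Property Testing, cellular automata, intrinsic universality, Game of Life, tolerant testing.

## 1 Introduction

We study the testing of dynamic environments whose evolution rule is *universal*, in the sense that it can emulate every other local rule with constant overhead in space and time. The best-known example is Conway's Game of Life.

The testing problem is due to Goldreich and Ron [GR14], who gave sublinear testers for linear rules and for certain rules of moving objects. Nakar and Ron [NR21] showed that elementary threshold rules are testable with $\mathrm{poly}(1/\epsilon)$ queries. On the negative side, [GR14, Thm. 4.3] constructs a rule with fully visible states (and restricted initial configurations) that requires $\Omega(n^c)$ queries, for some $c>0$. Related lower bounds use specially chosen networks [MY23] or alphabets that grow with $n$ [Ben19]. We are aware of no published lower bound for Life that grows with $n$, and of no work that relates testability to universality.

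### 1.1 The model and the question

A $d$-dimensional *rule* is a function $\Gamma:\Sigma^{3^d}\to\Sigma$, where $\Sigma$ is finite. It acts on configurations by updating each cell according to its neighborhood. An *environment* is a sequence $\mathtt{ENV}=(\mathtt{ENV}_0,\ldots,\mathtt{ENV}_{t-1})$ of configurations $\mathtt{ENV}_j:[n]^d\to\Sigma$. It is *legal* if $\mathtt{ENV}_{j+1}=\Gamma(\mathtt{ENV}_j)$ for all $j$, where cells outside $[n]^d$ hold some fixed state.

An environment is $\epsilon$-*far* if it differs from every legal environment on more than $\epsilon tn^d$ entries, and is $\epsilon$-*close* otherwise. An $\epsilon$-*tester* queries entries of $\mathtt{ENV}$, sees their entire state, and must accept legal environments and reject $\epsilon$-far ones, each with probability at least $2/3$. An $(\eta,\epsilon)$-*tolerant* tester must also accept $\eta$-close environments (cf. [PRR06]).

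Our lower bounds hold for adaptive testers with two-sided error, even if they may query the past. Our testers are nonadaptive, and hence time-conforming in the sense of [GR14].

**Definition 1.1** (emulation and universality, cf. [Oll09, Def. 1]): *Let $\Gamma$ and $\Lambda$ be $d$-dimensional rules. We say that $\Gamma$* emulates *$\Lambda$ if there are a box $B=[b_1]\times\cdots\times[b_d]$, an integer $r\ge1$, a vector $s\in\mathbb Z^d$, and a one-to-one map $\varphi$ from the states of $\Lambda$ to $\Sigma^B$ such that the following holds. For every $\Lambda$-configuration $X$ on $\mathbb Z^d$, the configuration $\Gamma^r(\varphi(X))$ equals $\varphi(\Lambda(X))$ translated by $s$, where $\varphi(X)$ replaces each cell by the corresponding block. The rule $\Gamma$ is* (intrinsically) universal *if it emulates every $d$-dimensional rule.*

Universal rules include Life [DR99], Banks's two-state rule [Ban70], and a one-dimensional rule with four states [OR09]. See [Oll09, Sec. 2–3] for these notions and their variants.

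Our question is: *Can a universal rule be easy to test?*

It is tempting to answer by taking a hard rule $\Lambda$ and encoding its hard instances. But an environment that is far from the evolutions of $\Lambda$ may have an encoding that is close to an evolution of $\Gamma$. The reason is that $\Gamma$ has initial configurations that encode nothing. A few misplaced cells may sabotage the emulation in exactly the way that makes the fake evolution come true.

### 1.2 An overview of the results

We first note that this difficulty is real.

**Theorem 1.2** (hardness need not survive emulation): *There are two-dimensional rules $\Gamma$ and $\Gamma'$, where $\Gamma$ is the restriction of $\Gamma'$ to a subset of its states, such that the following holds for $t=n$. Testing $\Gamma$ requires $\Omega(n)$ queries for some constant $\epsilon>0$, whereas $\Gamma'$ is $\epsilon$-testable with $O(1/\epsilon^4)$ queries for every $\epsilon>0$.*

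Our main result is that no universal rule can escape in this way. Throughout, hidden constants may depend on the rule.

**Theorem 1.3** (universal rules are hard to test): *For every universal $d$-dimensional rule there is $\epsilon_0>0$ such that, for all sufficiently large $t$, all $n\ge t$, and all $\epsilon\le\epsilon_0$, every $\epsilon$-tester makes*
$$\Omega\left(\min\left\{n^d,\ \frac{t}{\epsilon\log(1/\epsilon)}\right\}\right)$$
*queries. For $d=1$, the logarithmic factor may be omitted.*

Every rule has two naive testers. Both recompute $O(1/\epsilon)$ random entries from $\mathtt{ENV}_0$. The first reads all of $\mathtt{ENV}_0$ and makes $O(n^d+1/\epsilon)$ queries. The second reads only the cells that it needs and makes $O(t^d/\epsilon)$ queries. Thus, in one dimension the answer is tight in all three parameters.

**Corollary 1.4** (the one-dimensional case): *For every universal one-dimensional rule, sufficiently large $t\le n$, and $1/n\le\epsilon\le\epsilon_0$, the query complexity of $\epsilon$-testing is $\Theta(\min\{n,t/\epsilon\})$.*

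For Life, with $t=n$, Theorem 1.3 gives $\Omega(n)$ for constant $\epsilon$, and the tight bound $\Theta(n^2)$ for $\epsilon=1/(n\log n)$. The theorem also shows that an $o(n)$-query tester certifies that a rule is *not* universal. Communication complexity was used in this manner by Goles, Meunier, Rapaport and Theyssier [GMRT11]. Their measures are monotone under emulation, whereas ours is not.

The proof uses fake evolutions that are far from legal for a reason that no emulation can remove: Their future is too random, given their past. Establishing distance by counting is standard (cf. [GGR98]). The challenge is to add this randomness without being noticed, when every intermediate state is visible and the entire evolution must stem from $O(n^d)$ random bits. This resembles protecting circuits against probing [ISW03], although we use no construction from that literature. We use a second-order rule in the style of Fredkin (see [TM87]) with random coefficients, and show that $q$ adaptive queries can verify only $O(q)$ of its steps.

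In higher dimensions we obtain the tight bound $\Theta(n^d)$ for constant $\epsilon$ in two settings. The first is that of $t=n^d$ steps on a torus (i.e., with cyclic boundaries, as in [NR21]).

**Theorem 1.5** (long evolutions): *For every universal $d$-dimensional rule there are $\epsilon_0>0$ and an integer $b$ such that the following holds. If $b$ divides $n$ and $t\le n^d$ is sufficiently large, then $\epsilon_0$-testing on the torus $\mathbb Z_n^d$ requires $\Omega(t)$ queries.*

The second setting is tolerant testing in the original model.

**Theorem 1.6** (tolerant testing): *For every universal $d$-dimensional rule there is $\epsilon_0>0$ such that the following holds. If $t\le n$, $\eta<\epsilon_0$, and $\eta t$ is sufficiently large, then $(\eta,\epsilon_0)$-tolerant testing requires $\Omega((\eta t)^d)$ queries.*

There are only $|\Sigma|^{n^d}$ legal environments, so $O(n^d)$ uniform samples suffice to estimate the distance to all of them within any constant. Hence, for $t=n$ and constant $\eta$, the complexity is $\Theta(n^d)$.

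We do not determine the complexity of non-tolerant testing for $d\ge2$, $t=n$ and constant $\epsilon$. There, our bounds are $\Omega(n)$ and $O(n^d)$.

### 1.3 Organization

Section 2 contains the counting argument. Theorems 1.3 and 1.5 are proved in Section 3, Theorem 1.6 in Section 4, and Theorem 1.2 in Section 5. Section 6 lists open problems.

## 2 A counting argument that survives emulation

Suppose that $\Gamma$ emulates $\Lambda$ as in Definition 1.1, and that $\Lambda$ has a *blank* state such that the all-blank configuration is a fixed point. Distances between cells are in the max-norm, and logarithms are to base 2.

**Gadgets.** For an integer $T$, a *gadget* is a sequence $G=(G_0,\ldots,G_{5T})$ of $\Lambda$-configurations on $\mathbb Z^d$ that are blank outside $[-5T,5T]^d$, with $G_{5T}$ entirely blank. It is *legal* if $G_{i+1}=\Lambda(G_i)$ for all $i$.

Let $t'=5rT$. The *image* of a (possibly illegal) gadget is the sequence $\widehat G_0,\ldots,\widehat G_{t'}$ defined by
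$$\widehat G_{ri+k}=\Gamma^k\big(\varphi(G_i)\text{ translated by }is\big),\qquad 0\le k<r.$$
The following facts are immediate.

- The image of a legal gadget evolves according to $\Gamma$.
- Each entry of $\widehat G$ depends on $O(1)$ entries of $G$, and each entry of $G$ affects $O(1)$ entries of $\widehat G$.
- For a suitable constant $\rho$, the image $\widehat G$ agrees with the image of the all-blank gadget outside $[-\rho T,\rho T]^d$. At time $t'$ they agree everywhere.

**Planting gadgets.** Set $T=\lfloor t/C\rfloor$ for a sufficiently large constant $C$, and recall that $n\ge t$. Then $t'<t$, and $[n]^d$ contains $K\geq1$ disjoint cubes of radius $\rho T+t'+2$, centered at points of $b_1\mathbb Z\times\cdots\times b_d\mathbb Z$, where $K=\Theta((n/t)^d)$. We call these cubes *zones*. The *core* of a zone is the concentric cube of radius $\rho T$.

The *background* is the legal environment that starts from the encoding of the all-blank configuration, restricted to $[n]^d$. Given $K$ gadgets, the *planted environment* is obtained from the background by writing their translated images into the $K$ cores at times $0,\ldots,t'$. A query to it can be answered by $O(1)$ queries to the gadgets.

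The boundary of $[n]^d$ may disrupt the emulation, but the gadgets vanish before the disruption reaches them.

**Claim 2.1** *If all gadgets are legal, then so is the planted environment.*

**Proof:** Up to time $t'$, the boundary has no influence on cells within distance 2 of a core. On these cells, the background agrees with the image of the all-blank gadget, and so the planted environment agrees with the image of the relevant gadget. Hence, the rule is obeyed by all cells within distance 1 of a core. All other cells see only the background. From time $t'$ on, the planted environment equals the background. ■

**Definition 2.2** (innovation): *A random gadget $G$ has* innovation *$h$ if*

1. *the configurations $G_0,\ldots,G_T$ are fixed;*
2. *it always holds that $G_{i+1}=\Lambda(G_i)$ for $3T\le i<4T$;*
3. *no value of $G_{4T}$ has probability greater than $2^{-h}$.*

**Lemma 2.3** (innovation implies distance): *There is a constant $\gamma>0$ such that the following holds for sufficiently large $T$. If $k$ of the $K$ gadgets have innovation $h$, where $\sqrt T\le h\le T^d$, then with probability at least $0.9$ the planted environment is*
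$$\frac{\gamma\, kh}{n^d\log(2T^d/h)}\text{-far.}$$

**Proof:** Let $N=\Theta(T^d)$ be the number of cells in a zone, and let $D=\gamma' h/\log(2T^d/h)$. The number of patterns on a zone that differ from a given pattern in at most $D$ cells is at most
$$V=(3N|\Sigma|/D)^D.$$
Since $\log V\le\gamma' h\cdot(O(1)+\log(1/\gamma'))$, a sufficiently small constant $\gamma'$ ensures that $V\le2^{h/4}$.

Let $\mathtt{ENV}$ be the planted environment, and consider a zone whose gadget $G$ has innovation $h$. Call the zone *explained* if some legal $\mathtt{ENV}'$ differs from $\mathtt{ENV}$ on at most $DT$ entries of the zone, counted over all times. In that case there are times $j\in[0,rT)$ and $j'\in[3rT,4rT)$ at each of which they differ on at most $D$ cells of the zone. For fixed $j$ and $j'$, we count the possible values of $G_{4T}$.

- By Condition 1, the restriction of $\mathtt{ENV}_j$ to the zone is fixed. So there are at most $V$ possibilities for the restriction of $\mathtt{ENV}'_j$ to the zone.
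- Each of these determines $\mathtt{ENV}'_{j'}$ on the core, since $j'-j\le t'$. This leaves at most $V$ possibilities for $\mathtt{ENV}_{j'}$ on the core.
- The latter determines $\widehat G_{j'}$. By Condition 2 and the injectivity of $\varphi$, it determines $G_{4T}$.

Thus, the zone is explained only if $G_{4T}$ falls in a fixed set of size at most $(t')^2V^2$. By Condition 3, this has probability at most $(t')^22^{-h/2}\le1/20$.

By Markov's inequality, with probability at least $0.9$, at least $k/2$ zones are not explained. Every legal environment then differs from $\mathtt{ENV}$ on more than $kDT/2$ entries. The lemma follows, since $T=\Omega(t)$. ■

Note that $\mathtt{ENV}'$ was not assumed to encode anything.

## 3 Injecting randomness without being noticed

### 3.1 The rule

Let $F=\mathrm{GF}(16)$. The states of $\Lambda$ are the elements of $F^3$ and a blank. A cell in state $(a,b,x)$ whose left neighbor is in state $(a',b',x')$ moves to the state
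$$(b,\ a+x'a',\ x').$$
If either of the two cells is blank, then the cell becomes blank. In $d$ dimensions, the left neighbor of $c$ is $c-e_1$, where $e_k$ denotes the $k^{\rm th}$ unit vector. Thus, lines parallel to the first axis evolve independently. Our proof of Theorem 1.3 applies to every rule that emulates this $\Lambda$.

Let $W=5T$. Given *coefficients* $x_0,\ldots,x_{W-1}\in F$ and functions $u_0,\ldots,u_W:\mathbb Z\to F$, define the contents of a line as follows. At time $j$, a position $c$ with $j<c\le W$ holds
$$(u_i(c),\ u_{i+1}(c),\ x_i),\qquad\text{where } i=W-c+j.$$
All other positions are blank. For $1\le i\le W-1$, let
$$R_i(c)=u_{i+1}(c)+u_{i-1}(c)+x_i\,u_i(c-1).\tag{1}$$

The blanks evolve correctly. Consider a non-blank entry at time $j\ge1$ and position $c$, and let $i$ be its index. At time $j-1$, position $c$ has index $i-1$ and position $c-1$ has index $i$. Hence, the entry obeys $\Lambda$ if and only if $R_i(c)=0$.

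We use two distributions on lines. In both, the coefficients and the values of $u_0$ and $u_1$ are uniform and independent. (Only finitely many of these values matter.) The remaining $u_i$'s are determined by prescribing the $R_i$'s.

- In an *honest* line, $R_i=0$ for all $i$.
- In a line that *jumps at* $\tau\in(2T,3T]$, we set $R_i=0$ for $i\ne\tau$ and $R_\tau=\Delta$. Here $\Delta$ is uniformly random on the positions in $(4T,5T]$ and is zero elsewhere.

A gadget consists of $M=T^{d-1}$ parallel lines, indexed by $[T]^{d-1}$. If all of them are honest, then the gadget is legal.

**Claim 3.1** *Suppose that $m$ lines of a gadget jump at $\tau$ and the others are honest. For any fixing of all random choices other than the $\Delta$'s, the gadget has innovation $mT$.*

**Proof:** Consider a line that jumps. The value $u_i(c)$ can depend on $\Delta(c')$ only if $c'\le c$ and $i>\tau$. At time 0, positions $c>4T$ display only values $u_i$ with $i\le T$. So the initial configuration does not depend on $\Delta$. The rule is violated only by entries at times $\tau-W+c$ with $c\in(4T,5T]$, and these times lie in $(T,3T]$. Conditions 1 and 2 follow.

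At time $4T$, each position $c\in(4T,5T]$ displays $u_i(c)$ for two consecutive indices $i>\tau$. One of them has the parity of $\tau+1$. By Eq. (1), the corresponding value is $\Delta(c)$ plus a function of the values $\Delta(c')$ with $c'<c$. Hence, $G_{4T}$ determines all $m$ of the $\Delta$'s, and each of its values has probability $16^{-mT}$. ■

### 3.2 Jumps are hard to detect

**Lemma 3.2** (the main lemma): *Let $J$ be a random subset of $[L]$ that contains each element with probability at most $\delta$, and let $\tau$ be an independent uniform integer in $(2T,3T]$. Let* YES *consist of $L$ independent honest lines, and let* NO *be the same except that the lines in $J$ jump at $\tau$. Then every algorithm that queries at most $q\le T/(300\delta)$ entries satisfies*
$$\Pr_{\rm NO}[\text{accept}]\ \ge\ 0.9\cdot\Big(\Pr_{\rm YES}[\text{accept}]-\tfrac1{64}\Big).$$

**Proof:** Let $x$ denote the coefficients of all lines. Once $x$ is fixed, the values of $u$ form a linear system, and a jump can be detected only through a linear relation that it violates. We shall show that a fixed relation is unlikely to be sensitive to many jumps. We then take a union bound over all relations that the algorithm could ever examine.

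For a finitely supported $v:\mathbb Z\to F$, let $\langle v,u\rangle=\sum_c v(c)u(c)$ and $(Sv)(c)=v(c+1)$. Let $\mathrm{left}(v)$ be the least element in the support of $v$, with $\mathrm{left}(0)=\infty$.

A *check* is a collection $f=(f_{\ell,i})$ of finitely supported functions, for $\ell\in[L]$ and $0\le i\le W$. Its *value* on $u$ is $\sum_{\ell,i}\langle f_{\ell,i},u_{\ell,i}\rangle$. It is *valid* for $x$ if its value is zero whenever all lines are honest and have coefficients $x$.

For each line (omitting $\ell$), set $v_{W+1}=v_W=0$ and $x_W=0$, and define $v_{W-1},\ldots,v_{-1}$ successively by
$$f_i=v_{i-1}+x_iSv_i+v_{i+1},\qquad i=W,\ldots,0.\tag{2}$$
Comparing the coefficients of each $u_i$ shows that, for arbitrary $u_0,\ldots,u_W$,
$$\sum_{i=0}^{W}\langle f_i,u_i\rangle=\sum_{i=1}^{W-1}\langle v_i,R_i\rangle+\langle v_0,u_1\rangle+\langle v_{-1}+x_0Sv_0,\,u_0\rangle.\tag{3}$$
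Since $u_0$ and $u_1$ are unconstrained, $f$ is valid if and only if $v_0=v_{-1}=0$ on every line. Call $(\ell,i)$ *active* if $v_{\ell,i}\ne0$. The *span* of a valid check is its number of active pairs.

**Claim 3.2.1** *For every fixed check $f$ and every $w\ge1$, the probability over $x$ that $f$ is valid and has span $w$ is at most $2^{1-w}$.*

**Proof:** On each line, call an active index $i$ a *forward stall* if $\mathrm{left}(v_{i+1})\ge\mathrm{left}(v_i)$, and a *backward stall* if $\mathrm{left}(v_{i-1})\ge\mathrm{left}(v_i)$. If an active $i$ is not a forward stall, then $i+1$ is active and is a backward stall. Thus, a valid check of span $w$ has at least $w/2$ stalls of one of the two types.

To bound backward stalls, process the lines one after the other. On each line, reveal $x_{W-1},\ldots,x_1$ in this order, and compute
$$v_{i-1}=f_i+v_{i+1}+x_iSv_i.$$
Both $v_i$ and $v_{i+1}$ are known before $x_i$ is revealed. If $v_i\ne0$, then $Sv_i$ is nonzero at position $\mathrm{left}(v_i)-1$, and so $v_{i-1}$ vanishes there for exactly one value of $x_i$. Hence, each active step is a backward stall with conditional probability at most $1/16$. The probability that at least $w/2$ of the first $w$ active steps are backward stalls is therefore at most $2^w\cdot16^{-w/2}=2^{-w}$.

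To bound forward stalls, define a second sequence by $v'_{-1}=v'_0=0$ and
$$v'_{i+1}=f_i+v'_{i-1}+x_iSv'_i,$$
and reveal the coefficients in increasing order. The same argument gives the bound $2^{-w}$ for forward stalls of $v'$. Whenever $f$ is valid, we have $v'=v$. Adding the two bounds proves the claim. ■

By averaging, we may assume that the algorithm is a deterministic decision tree, and clearly we may assume $q\ge1$. The locations of the blanks are known, so the tree has at most $16^{3q}$ leaves. For each leaf, let $Q$ be the set of variables $u_{\ell,i}(c)$ that appear in the entries queried on the way to it. Then $|Q|\le2q$, and at most $16^{2q}$ checks are supported on $Q$. Altogether we get a family of at most $2^{20q}$ checks, which *does not depend on $x$*.

Call $x$ *good* if every valid check in this family has span less than $28q$. By Claim 3.2.1, the probability that $x$ is not good is at most $2^{20q}\cdot2^{2-28q}\le1/64$.

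Fix a good $x$ and a leaf. Call $(\ell,i)$ *exposed* if it is active in some valid check supported on $Q$. These checks form a vector space over $F$, and each map $f\mapsto v_{\ell,i}$ is linear. So each exposed pair is active in a random member of this space with probability at least $15/16$. Consequently, at most $\frac{16}{15}\cdot28q<30q$ pairs are exposed, and
$$\Pr_{J,\tau}[\,(\ell,\tau)\text{ is exposed for some }\ell\in J\,]\le 30q\delta/T\le0.1.$$

Fix $J$ and $\tau$ for which this event does not occur, and fix the $\Delta$'s. The NO values can be written as $u+\tilde u$, where $u$ is honest and $\tilde u$ is the fixed solution that has the prescribed jumps and satisfies $\tilde u_0=\tilde u_1=0$ on every line.

The restriction $u|_Q$ is uniform on a subspace $U\subseteq F^Q$, whose annihilator consists of the valid checks supported on $Q$. By Eq. (3), the value of any such check on $\tilde u$ is
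$$\sum_{\ell\in J}\langle v_{\ell,\tau},\Delta_\ell\rangle=0.$$
Hence $\tilde u|_Q\in U$, and $(u+\tilde u)|_Q$ is also uniform on $U$. The leaf is thus reached with the same probability as under YES.

We conclude that, conditioned on any good $x$, the probability of each leaf under NO is at least $0.9$ times its probability under YES. The lemma follows by summing over the accepting leaves and averaging over $x$. ■

### 3.3 Deriving the lower bounds

**Proof of Theorem 1.3:** Plant $K$ gadgets, with $L=KM$ lines in total, and note that $LT=\Theta(n^d)$. To select $J$, pick $k$ zones uniformly, and pick $m$ lines uniformly in each of them. Each line belongs to $J$ with probability $\delta=km/L$.

Under YES, the planted environment is legal by Claim 2.1. Under NO, by Claim 3.1 and Lemma 2.3, with probability at least $0.9$ it is
$$\frac{\gamma_1\delta}{\log(2M/m)}\text{-far},\tag{4}$$
where $\gamma_1\in(0,1]$ is a constant. If this distance is at least $\epsilon$, then an $\epsilon$-tester accepts NO with probability at most $0.1+1/3<0.44$. Since $0.9\cdot(2/3-1/64)>0.58$, Lemma 3.2 implies that the tester makes $\Omega(T/\delta)$ queries.

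It remains to choose $k$ and $m$. Let $\lambda=1$ if $d=1$, and $\lambda=\log(2/\epsilon)$ otherwise. Let $\delta_0=\epsilon\lambda/\gamma_1$, which lies in $[\epsilon,1]$ when $\epsilon_0$ is small enough.

- If $\delta_0K\ge1$, take $k=\lceil\delta_0K\rceil$ and $m=M$.
- Otherwise, take $k=1$ and $m=\lceil\delta_0L\rceil\le M$.

In both cases $\delta_0\le\delta\le2\delta_0+1/L$. Also, $\log(2M/m)\le\lambda$, because $m\ge\epsilon M$, and $m=M=1$ when $d=1$. So the distance in Eq. (4) is at least $\epsilon$, and the lower bound is
$$\Omega(T/\delta)=\Omega(\min\{TL,\ T/\delta_0\})=\Omega(\min\{n^d,\ t/(\epsilon\lambda)\}).\qquad■$$

**Proof of Theorem 1.5:** We let the lines wind through the torus. Augment each state of $\Lambda$ with a fixed pointer to an adjacent cell, which plays the role of the left neighbor. The universal rule emulates this augmented rule. If $b=b_1\cdots b_d$ divides $n$, then it does so on the torus, which is tiled by $\Theta(n^d)$ blocks.

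Direct the pointers along a Hamiltonian path of the blocks. Let $T=\lfloor t/C\rfloor$ for a large constant $C$, and place $L=\Theta(n^d/T)$ lines along the path, each preceded by a blank cell. This is possible because $t\le n^d$. Extend the resulting sequence by blank configurations (keeping the pointers), and let the environment be its image.

If all lines are honest, then the environment is legal. If all lines jump, then the argument of Claim 3.1 gives innovation $h=LT=\Theta(n^d)$. The count in the proof of Lemma 2.3 applies with the entire torus serving as both zone and core, so that $N=n^d$ and we may take $D=\Omega(n^d)$. Hence, with probability at least $0.9$, the environment differs from every legal one on more than $DT=\Omega(tn^d)$ entries. Lemma 3.2, with $\delta=1$, gives the bound $\Omega(T)$. ■

## 4 Tolerant testing

Here we prove Theorem 1.6. A tolerant tester must accept even if a short part of the evolution has been censored. We use that part to compute an encoding that mixes all $d$ directions, so that $\Omega((\eta t)^d)$ queries are needed to relate its input to its output.

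Let $m=\lfloor\gamma_2\eta T\rfloor\ge1$, where $\gamma_2\le1/(32d)$ is a sufficiently small constant.

**The encoding.** We use a standard Gilbert–Varshamov argument. There is a polynomial $g=\sum_{i<7m}g_iY^i$ over $\mathrm{GF}(2)$ such that, for each nonzero polynomial $\beta$ of degree less than $m$, the product $\beta g$ has at least $m$ nonzero coefficients. Indeed, the map $g\mapsto\beta g$ is one-to-one, and at most $\sum_{i<m}\binom{8m}{i}\le2^{5m}$ products have smaller weight. So fewer than $2^m\cdot2^{5m}$ of the $2^{7m}$ choices of $g$ fail.

Let $A=\{0,\ldots,T'-1\}^d$, where $T'=8m\lfloor T/8m\rfloor\ge T/2$. A cell of $A$ is *marked* if each of its coordinates is less than $m$ modulo $8m$. There are at least $(T/16)^d$ marked cells. For $y:A\to\mathrm{GF}(2)$ and a marked cell $c$, let
$$z_y(c)=\sum_{i\in\{0,\ldots,7m-1\}^d}g_{i_1}\cdots g_{i_d}\;y(c+i).\tag{5}$$

**Claim 4.1** *For a uniform $y$, any $m^d$ bits of $(y,z_y)$ are uniform and independent.*

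**Proof:** Partition $A$ into cubes of side $8m$. The sum in Eq. (5) stays within the cube that contains $c$. Consider a nonempty sum of bits of $z_y$, written as a linear form in $y$. On any cube that participates, its coefficients form a nonzero codeword in the $d^{\rm th}$ tensor power of the code $\{\beta g:\deg\beta<m\}$. This tensor power has distance at least $m^d$. So every linear dependency among the bits of $(y,z_y)$ involves more than $m^d$ bits. ■

**The rule.** A non-blank cell holds two bits $a,b$, a fixed bit that indicates whether it is marked, and an instruction. A cell that has a blank in its neighborhood becomes blank. Any other cell $c$ copies the instruction of $c-e_1$ and executes it:

| Instruction | Effect |
|---|---|
| nop | none |
| add | $b\leftarrow b+a$ |
| shift$_k$, for $k\in[d]$ | $a\leftarrow a(c+e_k)$ |
| move | $(a,b)\leftarrow(b,0)$ |
| crop | $a\leftarrow0$ if the cell is unmarked |

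Consider the following program, which has $d$ phases. In phase $k$, for $i=0,\ldots,7m-1$, it performs add if $g_i=1$ (and nop otherwise), followed by shift$_k$. Each phase ends with move, and the program ends with crop. Phase $k$ replaces $a(c)$ by $\sum_i g_i\,a(c+ie_k)$. Hence, when executed in parallel by all cells, the program transforms $(a,b)=(y,0)$ into $(z_y,0)$, where both functions are extended by zeros. Its length is $p\le16dm\le T/2$.

**The gadgets.** Initially, the non-blank cells are those of $(-5T,5T)^d$, and they hold $(a,b)=(y,0)$. The $i^{\rm th}$ instruction is written on the hyperplane $c_1=-T-2i$, and nop is written elsewhere. At time $j$, the non-blank cells are those with $\|c\|<5T-j$, and they have not been affected by the blanks. So the evolution is a legal gadget.

Cell $c$ executes the $i^{\rm th}$ instruction at time $c_1+T+2i$. Just before that, $c$ and all the cells $c+e_k$ have executed exactly $i-1$ instructions, so the parallel execution is reproduced faithfully. (Cells with $c_1<-T-1$ miss some instructions. They always hold zeros, since the data moves at most $7m$ positions to the left.)

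Call $c$ *busy* at time $j$ if $c_1+T<j<c_1+T+2p$. For any assignment $z$ of bits to the marked cells, extended by zeros, define the *censored gadget* $G[y,z]$ as follows. Its blanks, marks and instructions are those of the legal gadget. The bits of a non-blank cell $c$ are $(y(c),0)$ before it is busy, $(0,0)$ while it is busy, and $(z(c),0)$ afterwards.

**Claim 4.2** *The gadget $G[y,z_y]$ differs from a legal gadget on $O(mT^d)$ entries. For a fixed $y$ and a uniform $z$, the gadget $G[y,z]$ has innovation $(T/16)^d$.*

**Proof:** The first part holds because each of the $O(T^d)$ cells is busy for fewer than $2p$ steps.

For the second part, note that $z$ does not appear until after time $T$, which gives Condition 1. After time $3T$, cells with $c_1\le T$ execute only nop, whereas cells with $c_1>T$ hold and read only zeros. This gives Condition 2. Finally, all of $A$ is non-blank at time $4T$, so $G_{4T}$ displays $z$. ■

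**Proof of Theorem 1.6:** Plant $K$ independent censored gadgets, each with a uniform $y$. Under YES use $z=z_y$, and under NO use an independent uniform $z$.

By Claims 2.1 and 4.2, the relative distance of a YES environment from a legal one is $O(KmT^d/(tn^d))=O(m/T)$. This is at most $\eta$ if $\gamma_2$ is small enough. By Claim 4.2 and Lemma 2.3 (with $k=K$), a NO environment is $\epsilon_0$-far with probability at least $0.9$, where $\epsilon_0>0$ does not depend on $\eta$.

Each query depends on $O(1)$ bits of the pairs $(y,z)$. By Claim 4.1, for a suitable constant $\gamma_3>0$, every leaf of a decision tree of depth at most $\gamma_3m^d$ has the same probability under both distributions. So a tolerant tester makes $\Omega(m^d)=\Omega((\eta t)^d)$ queries. ■

## 5 A separation

We now prove Theorem 1.2. The hard rule will check a static picture and destroy it if it finds an error. The easy rule will also allow individual cells to be excused from checking.

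**The rules.** Let $\Lambda$ be the one-dimensional rule of Section 3.1, with blanks outside $[n]$. It emulates itself, so the proof of Theorem 1.3 shows that testing it for $t=n$ requires $\Omega(n)$ queries, for some constant proximity parameter $\epsilon_1$.

A state of $\Gamma'$ is either a state of $\Lambda$ (called a *symbol*), possibly carrying a *flag*, or one of the special states $\#$ and $\perp$. Cells outside $[n]^2$ hold $\#$. A cell that holds a symbol is *incorrect* if the cell below it does not hold $\#$, and its symbol differs from the result of applying $\Lambda$ to the row below it (reading $\#$ as blank).

A cell becomes $\perp$ if it holds $\#$, or has $\perp$ in its neighborhood, or is incorrect and unflagged. Otherwise it does not change. The rule $\Gamma$ is obtained by omitting the flagged states.

**Claim 5.1** *Testing $\Gamma$ requires $\Omega(n)$ queries.*

**Proof:** View a $\Lambda$-environment $E$ as an $n\times n$ picture, and let $\mathtt{ENV}_j=E$ for all $j$. If $E$ is legal, then so is $\mathtt{ENV}$.

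Suppose that $E$ is $\epsilon_1$-far, and consider any legal $\Gamma$-environment. If it has no $\perp$ at time 1, then it repeats a legal $\Lambda$-environment forever, and so its distance from $\mathtt{ENV}$ exceeds $\epsilon_1$. Otherwise, $\perp$ covers at least a quarter of the cells at all times $j\ge n/2+1$, and the distance exceeds $1/9$ for large $n$. Thus, testing $\Lambda$ reduces to testing $\Gamma$. ■

**Claim 5.2** *The rule $\Gamma'$ is $\epsilon$-testable with $O(1/\epsilon^4)$ nonadaptive queries.*

**Proof:** Assume $n\ge20/\epsilon$, since otherwise we can read everything. Fix a set of $O(1/\epsilon^2)$ *grid points* such that each cell is within distance $\epsilon n/20$ of one of them. For each set $Z$ of grid points, let
$$P_Z=\{(j,c):\mathrm{dist}(c,Z)\le j\}.$$
Call a cell $c$ *doomed* if two applications of $\Gamma'$ to $\mathtt{ENV}_0$ turn it into $\perp$. Call an entry $(j,c)$ with $j\ge2$ *bad* if $\mathtt{ENV}_j(c)\ne\perp$, and either $c$ is doomed or $\mathtt{ENV}_j(c)\ne\mathtt{ENV}_0(c)$. Badness can be decided with $O(1)$ queries. The tester performs two steps.

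1. Using $O(1/\epsilon^4)$ uniform samples, estimate the relative distance between the set of $\perp$-entries and each $P_Z$. With probability at least $0.9$, all estimates are accurate to within $\epsilon/10$. Reject if they all exceed $\epsilon/5$.
2. Sample $O(1/\epsilon)$ entries, and reject if one of them is bad.

A legal environment has no bad entries. After time 1, its set of $\perp$-cells grows only by spreading. Let $Z$ be obtained by rounding the $\perp$-cells of time 1 to nearest grid points. Then the time at which a cell $c$ becomes $\perp$ differs from $\mathrm{dist}(c,Z)$ by at most $\epsilon n/20+1\le\epsilon n/10$. So the tester accepts with probability at least $0.9$.

Conversely, suppose that $\mathtt{ENV}$ is accepted with probability greater than $1/3$. Then its set of $\perp$-entries is within distance $0.3\epsilon$ of some $P_Z$, and at most an $\epsilon/2$ fraction of its entries are bad. Modify $\mathtt{ENV}_0$ by placing $\perp$ on $Z$ and giving every other doomed cell a flagged symbol, retaining its symbol if it has one.

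A cell that is not doomed had no $\#$ or $\perp$ among its neighbors in $[n]^2$. So its neighbors outside $Z$ keep their symbols, and it can become $\perp$ only by spreading. The resulting evolution therefore equals $\perp$ exactly on $P_Z$, and is static elsewhere. It disagrees with $\mathtt{ENV}$ only at times 0 and 1, on bad entries, and where the two sets of $\perp$-entries differ. The distance is at most $2/n+0.5\epsilon+0.3\epsilon<\epsilon$. ■

## 6 Directions for Future Work

The main gap that we leave concerns non-tolerant testing in more than one dimension.

**Open Problem 6.1** *For $t=n$ and constant $\epsilon$, does testing Life require $\Omega(n^2)$ queries? Does some universal two-dimensional rule admit a tester that makes $o(n^2)$ queries?*

Injecting randomness cannot close this gap. An environment is determined by its initial configuration and by the list of its violations of the rule, each of which takes $O(\log n)$ bits to describe. So an environment that has min-entropy $\Omega(n^d)$, given its initial configuration, typically has $\Omega(n^d/\log n)$ violations. One of them is found by $O(t\log n)$ random local checks.

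Our proofs also use the fact that each emulated state has a single encoding. A weaker notion of emulation allows the blocks to carry additional information that evolves along with the emulation [Oll09, Def. 2]. Such information might serve as a checksum that helps the tester.

**Open Problem 6.2** *Do Theorems 1.3 and 1.6 hold for all rules that are universal in this weaker sense?*
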